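\documentclass[amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\err}{\mathrm{err}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Optimal Error Exponents of Horizon-Free Decision Making among Finitely Many Environments, Attained by Tug-of-War Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The atomic switch-based decision maker of Kim et al.\ stores its experience in heights whose total is conserved, and it is never told when the game will end.
We determine how accurate a decision maker can be without knowing this horizon.
We assume that the environment is one of finitely many known candidates, that each candidate has one correct answer, and that the possible reward densities of each machine have a common support.
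We give a necessary and sufficient condition for a vector of error exponents to be attainable by an adaptive, horizon-free strategy.
The condition involves only the statistics of a single play, through connected components and convex hulls in the probability simplex.
Whenever it holds, the exponents are attained by a volume-conserving tug-of-war dynamics with one height per environment.
As consequences, we characterize, up to an arbitrarily small loss, the exponents of horizon-free best-arm identification in compact one-parameter exponential families.
We also find the optimal horizon-free exponent for separating $m$ machines with one known density from $M-m$ machines with another.
An example shows that a player who knows the horizon can do strictly better.
\end{abstract}

\maketitle

\section{Introduction}

A physical object can make decisions if its shape records its experience.
Kim, Tsuruoka, Hasegawa and Aono~\cite{asdm} proposed such an object, the atomic switch-based decision maker (ASDM), in which two deposits of silver compete for a fixed volume.
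They argued that this ``tug-of-war'' (TOW) is efficient because one play updates the evidence about every option.
They also suggested that many systems with a conservation law would share this efficiency.
In this paper we ask how quickly any decision maker can become correct, and whether a volume-conserving one can reach that limit.

Consider a player facing $M$ slot machines.
The probability density functions (PDFs) of the rewards depend on an unknown environment, and the player must answer a question about it, such as which machine is the most profitable.
The probability of a wrong answer after $t$ plays can decay exponentially, and its rate is called the error exponent.
Like the ASDM, our player is \emph{horizon-free}: one strategy runs forever and may be asked for its answer at any time.

This is the problem of active hypothesis testing, introduced by Chernoff~\cite{chernoff}.
It is well understood when the player chooses when to stop~\cite{chernoff,nav,cohen}.
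Much less is known when the time is imposed.
For two environments, adaptation does not improve the exponent~\cite{hayashi}.
For three or more it can, and Nitinawarat, Atia and Veeravalli~\cite{nav} obtained upper and lower bounds that do not match in general.
Exact solutions are known in symmetric cases, notably the binary symmetric channel with feedback~\cite{berlekamp} and search with mirror-image PDFs~\cite{castanon}.

For best-arm identification, the optimal exponent was posed as an open problem by Qin~\cite{qin}, and in general no algorithm matches the best static allocation on every instance~\cite{degenne,goldberger}.
With a known horizon, the minimax exponent has been expressed as a limit of optimizations over ever longer multistage rules~\cite{kth}, and through a differential game~\cite{vijayan}.
Without a known horizon, algorithms are available that are minimax up to a constant factor~\cite{kjh}.

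We solve the horizon-free problem for finitely many environments, each with one correct answer, when the PDFs of each machine have a common support.
Theorem~\ref{thm:main} describes all attainable vectors of exponents and gives a TOW dynamics that attains them.
It needs no symmetry and no moment condition.
To our knowledge, no exact description in terms of a single play was previously known for this problem, even with three environments.
Throughout, we measure the accuracy of the answer and not the accumulated reward.

\section{Model}

\subsection{Decision problem}

There are $M$ machines and a set $\Theta$ of $n<\infty$ environments.
In environment $\theta$, machine $k$ returns independent rewards with PDF $f_{\theta,k}$ with respect to a $\sigma$-finite measure $\nu_k$.
Our standing assumptions are these:
\begin{enumerate}
\item Every $f_{\theta,k}$ is positive and finite everywhere.
\item Each $\theta$ has exactly one correct answer $a(\theta)$. At least two answers occur, and we consider only answers that occur.
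\item The player knows the PDFs and the map $a(\cdot)$, but not $\theta$.
\end{enumerate}

A strategy uses its past observations, and possibly an independent random seed, to choose the next machine and to announce an answer at every time $t$.
Let $\err_\theta(t)$ be the probability that this answer is wrong in environment $\theta$.
A vector $E\in\mathbb{R}^\Theta$ is \emph{attainable} if one strategy satisfies
\begin{equation}
\limsup_{t\to\infty}\frac1t\log\err_\theta(t)\le -E_\theta\qquad\text{for all }\theta\in\Theta .
\end{equation}
We write $E-\epsilon$ for the vector with entries $E_\theta-\epsilon$.

\subsection{Hard weights and saturated sets}

Let $\Delta$ be the simplex of probability vectors on $\Theta$, with vertices $\ev_\theta$.
All topological terms are relative to $\Delta$.
For a weight $w\in\Delta$, define
\begin{equation}
\psi_k(w)=-\log\int\prod_\theta f_{\theta,k}^{\,w_\theta}\,d\nu_k .
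\end{equation}
The integrand is positive and at most $\sum_\theta f_{\theta,k}$, so $\psi_k$ is finite and continuous.
For Gaussian rewards with means $\mu_k(\theta)$ and variance $\sigma^2$, $\psi_k(w)$ is the variance of $\mu_k$ under $w$, divided by $2\sigma^2$.

Given $E$, the set of \emph{hard} weights is
\begin{equation}
U=\{w\in\Delta:\ \psi_k(w)<w\cdot E\ \text{ for every machine }k\}.
\end{equation}
This set is open, and so are its connected components.
We call a subset of $\Delta$ \emph{saturated} if it contains every component of $U$ that it meets.
Intersections of saturated sets are saturated.

For each answer $a$, let $F_a$ be the face of $\Delta$ spanned by the environments in which $a$ is wrong.
Let $C_a$ be the smallest closed, convex, saturated set containing $F_a$.
When $U$ has finitely many components, $C_a$ is found in finitely many rounds: start from $F_a$, add the components that it meets, take the closed convex hull, and repeat.
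Our criterion is that no component is absorbed for every answer:
\begin{equation}
U\cap\bigcap_a C_a=\emptyset .\label{eq:crit}
\end{equation}

\subsection{TOW decision maker}
\label{sec:device}

The decision maker has one terminal for each environment, and starts from $Q(0)=0$.
When machine $k$ returns the reward $R$, the learning rule is
\begin{equation}
Q(t+1)=Q(t)+\ell_k(R),\qquad \ell_k(R)=\bigl(\log f_{\theta,k}(R)+E_\theta\bigr)_{\theta\in\Theta}.\label{eq:learn}
\end{equation}
Only the displacements $X_\theta=Q_\theta-\frac1n\sum_{\theta'}Q_{\theta'}$ are stored.
They obey the conservation law $\sum_\theta X_\theta=0$.

For example, take two Gaussian machines with equal variances whose means $\mu_A,\mu_B$ are known up to their order, and take equal exponents.
The displacement is then proportional to $\sum(R_A-K_0)-\sum(R_B-K_0)$ with $K_0=(\mu_A+\mu_B)/2$.
This is the learning rule of the ASDM.

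The displacements are read as follows.
Let $H(w)=-\sum_\theta w_\theta\log w_\theta$, let $0<\beta\le1$, and put
\begin{equation}
\Phi_a(z)=\max_{w\in C_a}\bigl\{w\cdot z+H(w)/\beta\bigr\}.\label{eq:Phi}
\end{equation}
The decision maker announces an answer $a$ that minimizes $\Phi_a(X)$.
It takes the unique maximizer $w$ in Eq.~(\ref{eq:Phi}) for this answer, and plays a machine that maximizes $\psi_k(w)$.
Ties are broken in a fixed order.
Adding a constant to all coordinates changes none of these choices, so we may use $Q$ in place of $X$.

Equivalently, the Boltzmann distribution proportional to $e^{\beta X_\theta}$ is projected onto each $C_a$ in relative entropy, and the most distant projection is used.
Steering by a projection goes back to Blackwell~\cite{blackwell}, and tempered likelihoods are familiar in feedback coding~\cite{nz}.
What is new here is the choice of the sets $C_a$, and the proof that no strategy does better.

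\section{Results}

\begin{theorem}\label{thm:main}
Under assumptions 1--3, the following statements are equivalent for every $E\in\mathbb{R}^\Theta$.
\begin{enumerate}
\item[(i)] $E$ is attainable by a horizon-free strategy.
\item[(ii)] $E-\epsilon$ is attainable for every $\epsilon>0$.
\item[(iii)] Eq.~(\ref{eq:crit}) holds.
\end{enumerate}
If they hold, the TOW decision maker with a constant $\beta$ satisfies
\begin{equation}
\err_\theta(t)\le n^{1/\beta}\,e^{-(E_\theta-\rho(\beta))\,t}\qquad\text{for all }\theta\text{ and }t,\label{eq:bound}
\end{equation}
where $\rho(\beta)\to0$ as $\beta\to0$.
With $\beta=(t+1)^{-1/2}$ at time $t$, it attains $E$ exactly.
\end{theorem}

Thus a conserved volume, read by a fixed rule with no clock, comes arbitrarily close to the exponents of any horizon-free algorithm.
The theorem also applies when the mean rewards range over a continuum.

\begin{corollary}\label{cor:means}
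Let the rewards belong to a one-parameter exponential family, with natural parameters in a compact interval inside the interior of the parameter domain.
Let $\Theta$ be any set of such bandits, each with a unique best machine, which is the correct answer.
Let $E:\Theta\to[0,\infty)$ be bounded.
Then $E-\epsilon$ is attainable for every $\epsilon>0$ if and only if Eq.~(\ref{eq:crit}) holds for every finite subset of $\Theta$ on which at least two answers occur.
\end{corollary}

Ref.~\cite{asdm} also considers separating the top $m$ machines from the others.
We can evaluate the criterion for this problem when there are two reward levels.
Suppose that an unknown set of $m$ machines, $1\le m<M$, has PDF $f$ and that the others have PDF $g$.
Here $f$ and $g$ are known, positive, and define different distributions.
The answer is the set itself.
The function
\begin{equation}
\psi(x)=-\log\int f^xg^{1-x}\,d\nu\qquad(0\le x\le1)
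\end{equation}
is strictly concave and vanishes at both ends.
For a number $0<E\le\max\psi$, define $s\le r$ and $\lambda$ by
\begin{equation}
\{x:\psi(x)\ge E\}=[s,r],\qquad \lambda=\max\{r,\,1-s\}.
\end{equation}

\begin{theorem}\label{thm:two}
In this two-level problem, a common exponent $E>0$ is attainable by a horizon-free strategy if and only if $E\le\max\psi$ and
\begin{equation}
\max\{(M-m)\,s,\ m\,(1-r)\}\le\lambda .\label{eq:two}
\end{equation}
Suppose that this holds and that $m=1$.
Let the height $u_k$ be the sum of $\log(f/g)$ over the rewards of machine $k$, and announce the highest machine.
\begin{enumerate}
\item[(a)] If $\lambda=1-s$, then $E$ is attained by always playing the highest machine.
\item[(b)] If $\lambda=r$, then $E$ is attained by leaving one fixed machine idle at height $0$ and always playing the highest of the others.
\end{enumerate}
For Bernoulli rewards with means $p$ (for $f$) and $q$ (for $g$), where $0<q<p<1$, case (a) applies when $p+q\ge1$ and case (b) applies when $p+q\le1$.
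\end{theorem}

In a one-parameter exponential family, $\log(f/g)$ is proportional to $R-K$, where $K$ is the point at which the two PDFs cross.
Rule (a) is then the TOW dynamics of Ref.~\cite{asdm} without fluctuations.
For Bernoulli rewards, the choice between (a) and (b) depends only on the sum of the two means, the quantity called $\gamma$ there.
A similar choice between two search rules was found by Cohen and Zhao~\cite{cohen} for a player who chooses when to stop.

As a check, take $M=3$, $m=1$ and $p+q=1$.
The optimal exponent is then $-\log(p^{1/3}q^{2/3}+p^{2/3}q^{1/3})$, which is Berlekamp's value for three messages~\cite{berlekamp}.

The restriction to horizon-free strategies cannot be removed from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:gap}
There is a problem with three environments and two Gaussian machines for which the following holds.
A strategy designed for the horizon $T$ has error $O(e^{-T/2})$ in every environment, while the best common exponent of horizon-free strategies is strictly less than $1/2$.
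\end{proposition}

\section{Theoretical Analyses}

For a deterministic strategy, let $\langle\,\cdot\,\rangle$ denote the iterated integral over the first $t$ rewards, each with respect to the measure $\nu_k$ of the machine played.
By Eq.~(\ref{eq:learn}), every event $A$ determined by these rewards satisfies
\begin{equation}
\bigl\langle e^{Q_\theta(t)}\mathbf{1}_A\bigr\rangle=e^{E_\theta t}\,P_\theta(A).\label{eq:lik}
\end{equation}
We also use the identity
\begin{equation}
\int e^{w\cdot\ell_k}\,d\nu_k=e^{\,w\cdot E-\psi_k(w)} .\label{eq:tilt}
\end{equation}

\subsection{Solvability under the criterion}

We assume Eq.~(\ref{eq:crit}) and prove the claims about the TOW decision maker.
This gives (iii)$\Rightarrow$(i).
Write $\Phi=\min_a\Phi_a$.
Fix $z\in\mathbb{R}^\Theta$, and let $a$, $w$ and $k$ be the answer, weight and machine selected at $z$.

\begin{lemma}\label{lem:easy}
The selected weight is not hard. Hence $\psi_k(w)\ge w\cdot E$.
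\end{lemma}

\pf
Suppose that $w\in U$.
Its component is open and lies in $C_a$.
So $w$ is a local maximizer on $\Delta$ of the strictly concave function $\varphi(v)=v\cdot z+H(v)/\beta$, and therefore its unique global maximizer.
For every answer $b$, we have
\[
\varphi(w)\ge\Phi_b(z)\ge\Phi_a(z)=\varphi(w).
\]
Thus $C_b$ contains the global maximizer $w$.
This contradicts Eq.~(\ref{eq:crit}).
\done

\begin{lemma}\label{lem:step}
For every $\ell\in\mathbb{R}^\Theta$,
\[
\Phi(z+\ell)\le\Phi(z)+\frac1\beta\log\sum_\theta w_\theta e^{\beta\ell_\theta}.
\]
\end{lemma}

\pf
Let $\pi_\theta\propto e^{\beta z_\theta}$, and let $D$ denote relative entropy.
Then $\varphi(v)$ equals a constant minus $D(v\|\pi)/\beta$, so $w$ minimizes $D(\cdot\|\pi)$ on the convex set $C_a$.
For such a minimizer, Csisz\'ar's inequality~\cite{csiszar} states that $D(v\|\pi)\ge D(v\|w)+D(w\|\pi)$ for all $v\in C_a$.
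Therefore
\[
\varphi(v)+v\cdot\ell\le\varphi(w)+v\cdot\ell-\frac{D(v\|w)}\beta\le\Phi(z)+\frac1\beta\log\sum_\theta w_\theta e^{\beta\ell_\theta},
\]
where the last step is Jensen's inequality.
Maximize over $v\in C_a$ and use $\Phi\le\Phi_a$.
\done

Now define
\begin{equation}
\rho(\beta)=\max_{j}\max_{v\in\Delta}\ \log\frac{\int\bigl(\sum_\theta v_\theta e^{\beta\ell_{j,\theta}}\bigr)^{1/\beta}d\nu_j}{\int e^{v\cdot\ell_j}\,d\nu_j},
\end{equation}
where $j$ ranges over the machines.
As $\beta\downarrow0$, the power mean in the numerator decreases to the geometric mean $e^{v\cdot\ell_j}$.
Both means are bounded by the integrable function $\sum_\theta e^{\ell_{j,\theta}}$.
The logarithm is therefore continuous in $v$ and decreases to $0$ pointwise.
Dini's theorem gives $\rho(\beta)\to0$.

Lemmas~\ref{lem:easy} and~\ref{lem:step}, together with Eq.~(\ref{eq:tilt}), give
\begin{equation}
\int e^{\Phi(z+\ell_k)}\,d\nu_k\le e^{\Phi(z)+\rho(\beta)} .
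\end{equation}
Since $\Phi(0)\le(\log n)/\beta$, induction yields $\langle e^{\Phi(Q(t))}\rangle\le n^{1/\beta}e^{\rho(\beta)t}$.

If the announced answer $a$ is wrong in environment $\theta$, then $\ev_\theta\in C_a$.
In that case $Q_\theta(t)\le\Phi_a(Q(t))=\Phi(Q(t))$.
Eq.~(\ref{eq:lik}) now gives Eq.~(\ref{eq:bound}).

Finally, let $\beta_t=(t+1)^{-1/2}$.
Replacing $\beta_t$ by $\beta_{t+1}$ increases $\Phi$ by at most $(\beta_{t+1}^{-1}-\beta_t^{-1})\log n$.
The same induction gives
\[
e^{E_\theta t}\,\err_\theta(t)\le n^{\sqrt{t+1}}\exp\Bigl(\sum_{i<t}\rho(\beta_i)\Bigr)=e^{o(t)},
\]
so $E$ is attained.

\subsection{Origin of the limit}

The implication (i)$\Rightarrow$(ii) is trivial.
We now assume (ii) and prove Eq.~(\ref{eq:crit}).
The plan is to extract saturated convex sets from the optimal cost of the remaining game.

Define
\begin{equation}
S(z)=\min_a\ \max_{\theta:\,a(\theta)\ne a}z_\theta .
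\end{equation}
Let $Z_a$ be the set of $z$ whose largest coordinate is attained at some $\theta$ with $a(\theta)=a$.
These sets cover $\mathbb{R}^\Theta$, and
\begin{equation}
S(z)=\max_{\theta:\,a(\theta)\ne a}z_\theta\qquad\text{for }z\in Z_a.\label{eq:S}
\end{equation}
For $\epsilon>0$, put
\begin{equation}
V_\epsilon(z)=\log\,\inf\ \sum_{t\ge0}e^{-\epsilon t}\bigl\langle e^{S(z+Q(t))}\bigr\rangle ,\label{eq:V}
\end{equation}
where the infimum is over deterministic strategies.

We first check that $V_\epsilon$ is finite.
Take a strategy that attains $E-\epsilon/2$.
At any time, $e^{S(Q(t))}$ is at most the sum of $e^{Q_\theta(t)}$ over the environments in which the announced answer is wrong.
By Eq.~(\ref{eq:lik}), the series in Eq.~(\ref{eq:V}) at $z=0$, averaged over the seed, is at most
\[
\sum_{t}\sum_\theta e^{(E_\theta-\epsilon)t}\,\err_\theta(t)<\infty .
\]
Some value of the seed therefore gives a finite series.
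This is the only place where we need one strategy to be accurate at all times.

The term $t=0$ shows that $V_\epsilon\ge S$.
Since $S$ is $1$-Lipschitz in the maximum norm, $V_\epsilon$ is finite and $1$-Lipschitz everywhere.
It increases as $\epsilon$ decreases.
Dropping the term $t=0$ and conditioning on the first play gives
\begin{equation}
e^{V_\epsilon(z)}\ge e^{-\epsilon}\min_k\int e^{V_\epsilon(z+\ell_k)}\,d\nu_k .\label{eq:bell}
\end{equation}

Write
\[
h_{w,\epsilon}(z)=V_\epsilon(z)-w\cdot z,\qquad
d(w)=w\cdot E-\max_k\psi_k(w),\qquad
\osc(\ell)=\max_\theta\ell_\theta-\min_\theta\ell_\theta .
\]
Thus $U=\{w:d(w)>0\}$.
For a hard weight, $h_{w,\epsilon}$ can always be lowered by a step of bounded oscillation.

\begin{lemma}\label{lem:descent}
For every $\delta>0$ there is $B=B(\delta)>0$ with the following property.
If $d(w)\ge3\delta$, $0<\epsilon\le\delta$ and $z\in\mathbb{R}^\Theta$, then some $\ell$ with $\osc(\ell)\le B$ satisfies
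\[
h_{w,\epsilon}(z+\ell)\le h_{w,\epsilon}(z)-\delta .
\]
\end{lemma}

\pf
By assumption 1, $\osc(\ell_k(R))$ is finite for every $R$.
Choose $B$ so that, for every $k$, the integral of $\sum_\theta e^{\ell_{k,\theta}}$ over $\{\osc(\ell_k)>B\}$ is less than $e^{3\delta}-e^{2\delta}$.
Eq.~(\ref{eq:tilt}) then gives
\[
\int_{\osc(\ell_k)\le B}e^{w\cdot\ell_k}\,d\nu_k>e^{2\delta}\qquad\text{for every }k.
\]
Write $h=h_{w,\epsilon}$.
By Eq.~(\ref{eq:bell}), some $k$ satisfies
\[
e^{h(z)}\ge e^{-\epsilon}\int e^{h(z+\ell_k)}\,e^{w\cdot\ell_k}\,d\nu_k .
\]
If no suitable $\ell$ existed, the right side would exceed $e^{h(z)-\epsilon-\delta+2\delta}\ge e^{h(z)}$, a contradiction.
\done

For each answer $a$, define
\begin{equation}
D_a=\{w\in\Delta:\ h_{w,\epsilon}\text{ is bounded below on }Z_a\text{ for some }\epsilon>0\}.
\end{equation}
If one value of $\epsilon$ works for $w$, so does every smaller value.
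Hence $D_a$ is convex.
It contains $F_a$, by Eq.~(\ref{eq:S}) and $V_\epsilon\ge S$.

No hard weight $w$ belongs to all the sets $D_a$.
Otherwise $h_{w,\epsilon}$ would be bounded below on all of $\mathbb{R}^\Theta$ for small $\epsilon$, while repeated use of Lemma~\ref{lem:descent} would drive it to $-\infty$.

\begin{lemma}\label{lem:sat}
Each $D_a$ is saturated.
\end{lemma}

\pf
Let $d(w)\ge3\delta$, and let $w'\in D_a$ satisfy $\|w-w'\|_1\le\delta/B(\delta)$.
We claim that $w\in D_a$.
Choose $\epsilon\le\delta$ such that $h_{w',\epsilon}$ is bounded below on $Z_a$.

Start from any $z^0\in Z_a$ and apply Lemma~\ref{lem:descent} repeatedly.
We obtain points $z^{i+1}=z^i+\ell^i$ with $\osc(\ell^i)\le B$, along which $h_{w,\epsilon}$ falls by at least $\delta$ per step.
The entries of $w-w'$ sum to zero, so
\[
|(w-w')\cdot\ell^i|\le\tfrac12\|w-w'\|_1\,\osc(\ell^i)\le\delta/2 .
\]
Thus $h_{w',\epsilon}$ falls by at least $\delta/2$ per step, and the sequence must leave $Z_a$.

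Take $i$ with $z^i\in Z_a$ and $z^{i+1}\notin Z_a$.
The largest coordinate of $z^{i+1}$ belongs to some $\theta$ with $a(\theta)\ne a$.
One step earlier, this coordinate was within $B$ of the largest.
By Eq.~(\ref{eq:S}),
\[
V_\epsilon(z^i)\ge S(z^i)\ge\max_{\theta'}z^i_{\theta'}-B\ge w\cdot z^i-B .
\]
Therefore $h_{w,\epsilon}(z^0)\ge h_{w,\epsilon}(z^i)\ge-B$.
Since $z^0\in Z_a$ was arbitrary, the claim follows.

By continuity of $d$, every point of $U$ has a neighborhood on which $d\ge3\delta$ for some $\delta>0$, and whose diameter is at most $\delta/B(\delta)$.
By the claim, this neighborhood lies in $D_a$ or is disjoint from it.
So membership in $D_a$ is constant on each component of $U$.
\done

Because the components of $U$ are open, the closure $\overline{D_a}$ has the same intersection with $U$ as $D_a$ has.
It is therefore closed, convex and saturated, and it contains $C_a$.
We conclude that
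\[
U\cap\bigcap_aC_a\ \subset\ U\cap\bigcap_aD_a=\emptyset .
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Unknown mean rewards}

We prove Corollary~\ref{cor:means}, assuming that at least two answers occur, since the other case is trivial.
Necessity follows by applying Theorem~\ref{thm:main} to each finite subset.

For sufficiency, fix $\epsilon>0$ and choose $\kappa>1$ with $\sup E\le\kappa\epsilon$.
Let $\Lambda$ be the log-partition function of the family.
For natural parameters $\eta$ and $\eta'$,
\[
\log\int f_\eta^{\,\kappa}f_{\eta'}^{\,1-\kappa}\,d\nu=\Lambda\bigl(\eta'+\kappa(\eta-\eta')\bigr)-\kappa\Lambda(\eta)+(\kappa-1)\Lambda(\eta').
\]
This tends to $0$ as $\eta-\eta'\to0$, uniformly on our compact interval.

Since the parameters and $E$ are bounded, there is a finite set $\Theta'\subset\Theta$ with the following property.
Each $\theta\in\Theta$ has a representative $\theta'\in\Theta'$ with the same best machine, with $E_{\theta'}\ge E_\theta-\epsilon$, and with $\int f_{\theta,k}^{\,\kappa}f_{\theta',k}^{\,1-\kappa}\,d\nu\le e^{\epsilon}$ for all $k$.

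Run the decision maker of Theorem~\ref{thm:main} for $\Theta'$.
Under $\theta'$, the $\kappa$-th moment of the likelihood ratio of $\theta$ to $\theta'$ after $t$ plays is at most $e^{\epsilon t}$.
H\"older's inequality gives
\[
\err_\theta(t)\le e^{\epsilon t/\kappa}\,\err_{\theta'}(t)^{1-1/\kappa}.
\]
The exponent at $\theta$ is thus at least $(1-1/\kappa)(E_\theta-\epsilon)-\epsilon/\kappa\ge E_\theta-2\epsilon$.

\subsection{Performance characteristics for two reward levels}

We prove Theorem~\ref{thm:two}.
The environments are the $m$-element sets $J$ of machines.
For a weight $w$, put $x_k=\sum_{J\ni k}w_J$.
Then $\sum_kx_k=m$ and $\psi_k(w)=\psi(x_k)$.
If $E>\max\psi$, then $U=\Delta$ and Eq.~(\ref{eq:crit}) fails.
Otherwise,
\[
U=\{w:\ x_k\notin[s,r]\text{ for all }k\}.
\]

\emph{Sufficiency of Eq.~(\ref{eq:two}).}
For an answer $J$, put
\[
y_J(w)=\sum_{k\notin J}x_k=\sum_{k\in J}(1-x_k).
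\]
The closed convex set $\{y_J\ge\lambda\}$ contains $F_J$, on which $y_J\ge1$.

No hard weight has $y_J=\lambda$.
If $\lambda=r$, the largest $x_k$ with $k\notin J$ lies in $[r/(M-m),\,r]\subset[s,r]$.
If $\lambda=1-s$, the largest $1-x_k$ with $k\in J$ lies in $[(1-s)/m,\,1-s]\subset[1-r,\,1-s]$.
Hence $\{y_J\ge\lambda\}$ is saturated and contains $C_J$.

Given $w\in U$, let $J$ index its $m$ largest values $x_k$.
If the next largest value is below $s$, then $y_J<(M-m)s\le\lambda$.
If it is above $r$, then $y_J<m(1-r)\le\lambda$.
In both cases $w\notin C_J$, so Eq.~(\ref{eq:crit}) holds.

\emph{Necessity of Eq.~(\ref{eq:two}).}
Suppose that $(M-m)s>\lambda$.
Keep only the environments that contain $m-1$ fixed machines.
It suffices to show that $E$ is not attainable on this subset.
Its environments are indexed by the other $M-m+1$ machines, and $U=\{w:w_i\notin[s,r]\text{ for all }i\}$.

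Choose $y$ with $\lambda<y<\min\{1,(M-m)s\}$.
For $j\ne i$, the segment from $\ev_j\in F_i$ to $(1-y)\ev_i+y\,\ev_j$ lies in $U$, because $y>r$ and $1-y<s$.
So its endpoint belongs to $C_i$.
By convexity, so does the average of these endpoints over $j\ne i$.
The coordinates of this average are $1-y$ and $y/(M-m)$, both less than $s$.

Thus every $C_i$ meets the convex subset $\{w:\max_jw_j<s\}$ of $U$, and hence contains it.
Eq.~(\ref{eq:crit}) fails.
The case $m(1-r)>\lambda$ follows by exchanging $f$ and $g$, which replaces $(m,s,r)$ by $(M-m,\,1-r,\,1-s)$.

\emph{The rules (a) and (b).}
Let $P_0$ be the law under which all machines have PDF $g$.
Under $P_0$, the successive height increments $\xi_1,\xi_2,\dots$ are independent, and $\mathbb{E}_0e^{s\xi_i}=\mathbb{E}_0e^{r\xi_i}=e^{-E}$.
Environment $k$ has likelihood ratio $e^{u_k}$ with respect to $P_0$.
Hence $\err_k(t)\le\mathbb{E}_0e^{u_{(2)}}$, where $u_{(2)}$ is the second largest of the $M$ heights at time $t$.

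Let $N$ be the number of active machines, so that $N=M$ in (a) and $N=M-1$ in (b).
Let $b\le0$ be the minimum, over times $0,\dots,t$, of the largest active height.
Let $\tau$ be the last of these times at which it is attained.
At time $\tau$, all active heights are at most $b$.
Afterwards only one machine is played, and its final height is $b+L$, where $L=\sum_{\tau<i\le t}\xi_i\ge0$.

A machine has height at least $b$ whenever it is chosen, and an unplayed machine has height $0\ge b$.
Let $I$ consist of the last play, up to time $\tau$, of each machine played by then.
We have $|I|\le M$ and
\[
Nb\le\sum_{i\le\tau,\ i\notin I}\xi_i .
\]
In case (a), $Ns\le1$, so $u_{(2)}\le b\le sNb+rL$.
In case (b), $Ns\le r$, so $u_{(2)}\le\min\{0,\,b+L\}\le r(b+L)\le sNb+rL$.
In both cases,
\[
u_{(2)}\le s\sum_{i\le\tau,\ i\notin I}\xi_i+r\sum_{\tau<i\le t}\xi_i .
\]
We exponentiate and sum over the at most $(t+1)^{M+1}$ possible values of $(\tau,I)$.
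This gives
\[
\err_k(t)\le(t+1)^{M+1}e^{-E(t-M)} .
\]

\emph{Bernoulli rewards.}
Put $\alpha=\log(p/q)$ and $\alpha'=\log\bigl((1-q)/(1-p)\bigr)$.
For $0<y<1/2$, direct calculation gives
\[
e^{-\psi(1/2+y)}-e^{-\psi(1/2-y)}=(p-q)\left[\frac{\sinh\alpha y}{\sinh(\alpha/2)}-\frac{\sinh\alpha'y}{\sinh(\alpha'/2)}\right].
\]
The ratio $\sinh(\alpha y)/\sinh(\alpha/2)$ decreases in $\alpha$, because $x\coth x$ increases for $x>0$.

If $p+q\le1$, then $\alpha\ge\alpha'$, and so $\psi(1/2+y)\ge\psi(1/2-y)$.
This gives $r\ge1-s$, that is, $\lambda=r$.
If $p+q\ge1$, the inequalities are reversed and $\lambda=1-s$.

\subsection{Effect of a known horizon}

We prove Proposition~\ref{prop:gap}.
There are three environments $0,1,2$, and the answer is the environment itself.
Rewards are Gaussian with variance $1$.
Machine 1 has mean $2$ in environment $1$, machine 2 has mean $4$ in environment $2$, and all other means are $0$.

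For the common exponent $1/2$, we have
\[
U=\{w:\ w_1\ne1/2,\ \ w_2(1-w_2)<1/16\}.
\]
The half-open segment from $\ev_1$ to $(\ev_0+\ev_1)/2$ lies in $U$, so the closed set $C_0$ contains $(\ev_0+\ev_1)/2$.
A short step from this point toward $\ev_2\in C_0$ enters $\{w_1<1/2,\ w_2<1/16\}$.
This is a convex subset of $U$ that contains $\ev_0$.
Hence $\ev_0\in U\cap C_0\cap C_1\cap C_2$.
By Theorem~\ref{thm:main}, $1/2-\epsilon$ is not attainable for some $\epsilon>0$.

Now let $T$ be known.
Play machine 1, and put $Y_t=\sum_{i\le t}(R_i-1)$.
At the first $t\le T$ with $Y_t\le-(T-t)/2$, switch to machine 2.
Answer $2$ if its $T-t$ rewards sum to more than $2(T-t)$, and answer $0$ otherwise.
If no switch occurs, answer $1$.

In environment $1$, $e^{t/2-Y_t}$ is a nonnegative martingale with mean $1$.
By the maximal inequality, a switch has probability at most $e^{-T/2}$.

In environments $0$ and $2$, $e^{Y_t}$ has mean $e^{-t/2}$.
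So the probability of no switch by time $t$ is at most $e^{-T/2+(T-t)}$.
Given a switch at time $t$, the final test errs with probability at most $e^{-2(T-t)}$.
The total error is at most
\[
e^{-T/2}\Bigl(1+\sum_{t=1}^Te^{1-(T-t)}\Bigr)=O(e^{-T/2}).
\]

\section{Conclusion and Discussion}

We have determined the error exponents of horizon-free decision making for finitely many environments with unique answers and common supports.
A volume-conserving TOW dynamics attains all of them.
For this measure of accuracy, the proposal of Ref.~\cite{asdm} therefore loses nothing against arbitrary algorithms, provided that there is one terminal per environment and a suitable readout.
When one machine with a known PDF is sought among identical known competitors, one terminal per machine and a comparison of heights suffice.

The general readout in Sec.~\ref{sec:device} solves one convex program per answer at each play.
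We have not bounded the cost of finding the sets $C_a$, and we do not claim that atomic switches can realize this readout.
The proof of necessity uses the uniqueness of the correct answer in Lemma~\ref{lem:sat}, so it does not cover questions with several acceptable answers.

We have also not determined the optimal exponent for a known horizon, which can be larger by Proposition~\ref{prop:gap}.
The standard doubling argument limits the difference.
If we restart a fixed-horizon strategy with budgets $1,2,4,\dots$ and announce the answer of the last completed run, that run has length at least $t/4$.
Thus Eq.~(\ref{eq:crit}) also gives the best common exponent for a known horizon to within a factor of four.

\end{document}
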